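\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{The potential of the self-concordant perceptron can be minimized to any precision with polylogarithmically many bits per variable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\subsection*{Abstract}

The minimizer of a quadratic function plus a logarithmic barrier is in general irrational, and Newton descent stores $k$ bits per variable to produce $k$ of its digits. This paper shows that the digits need not be stored. Consider a convex quadratic minus an unweighted sum of logarithms of affine forms, in $N$ variables, under linear constraints, with binary size $L$. If the minimum is attained, a deterministic algorithm with read-only input and write-only output prints a point within $2^{-k}$ of a minimizer. It runs in time polynomial in $L$ and $k$ and uses $O(N\log^2(L+k))$ bits of memory, whatever the margin or the condition number. The main tool is a Newton iteration of polynomial total degree, which can be run exactly modulo small primes. It also solves logistic regression and unconstrained geometric programs to error $2^{-k}$ in value, whenever the objective is bounded below, in polynomial time and with memory polynomial in $L$ and $\log k$.

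\section{Introduction}

Linear separation asks for $x$ with $Ax>\mathbf 0$, where $A\in\mathbb Q^{M\times N}$ is given. The self-concordant perceptron \cite{source} solves it by Newton descent on
\[
F_\delta(v)=\delta\,\mathbf 1^Tv+\frac{v^TAA^Tv}{\mu}-\sum_{m=1}^M\ln v_m,\qquad \mu=\sum_{i,j}|A_iA_j^T|,
\]
a variant of the diagonal scaling potential of \cite{kk}. This is an instance of
\begin{equation}\label{P}
\min_{x\in\R^N}\ f(x)=\tfrac12x^TQx+c^Tx-\sum_{m=1}^M\ln(A_mx-b_m)\quad\text{subject to } Cx\ge d,
\end{equation}
with rational data and $Q\succeq0$. Other instances are analytic centers, points of central paths, log-optimal portfolios and maximum likelihood mixture weights.

The question raised in \cite{source} is how many bits each variable needs during such a computation. The bound given there is $O(\log(\sqrt M\mu/\rho))$, where $\rho$ is the margin, and $O(L)$ is regarded as the best possible in the worst case. The analysis of interior point methods in \cite{gpv} also uses a precision proportional to $\log(1/\varepsilon)$ plus the logarithm of a condition number. Space-efficient interior point methods \cite{lszzz,bsw} reduce how many numbers are stored.

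The closest work is \cite{lny}. It solves an $N\times N$ \emph{linear} system, with integer entries bounded by $U$, in polynomial time and $O(N\log(NU))$ bits, for any accuracy and any conditioning. In its applications to linear programming and to eigenvalues, the memory per variable is again proportional to $\log(1/\varepsilon)$. Roots of one polynomial of constant degree can be approximated in logarithmic space \cite{jerabek}.

Nonlinear problems in many variables present a different difficulty. The minimizer of \eqref{P} has no formula in terms of determinants, and it is normally reached through a chain of approximations. Storing one link of this chain takes $Nk$ bits. Recomputing each link from the previous one multiplies the running time by a polynomial at each of the $\log k$ Newton steps. I know of no earlier polynomial-time algorithm for \eqref{P} whose memory is polylogarithmic in $k$.

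\section{Motivation}

This paper gives such an algorithm. The model is a Turing machine with a read-only input and a write-only output, and memory means the number of bits on the work tapes. The input has length $L$, and ``$k$ digits'' means an error of at most $2^{-k}$.

\begin{theorem}\label{main}
Suppose that the minimum in \eqref{P} is attained. A deterministic algorithm outputs a point within distance $2^{-k}$ of a minimizer, in time polynomial in $L$ and $k$, with $O(N\log^2(L+k))$ bits of memory.
\end{theorem}

In particular, the minimizer of $F_\delta$ can be printed to $k$ digits with $O(\log^2(L+k))$ bits per variable on every instance where it exists. Table \ref{compare} compares the bounds.

\begin{table}[ht]
\centering
\begin{footnotesize}
\begin{tabular}{l||l|l}
method & task & bits per variable\\\hline\hline
\cite{source} & a solution of $Ax>\mathbf 0$ & $O(\log(\sqrt M\mu/\rho))$\\\hline
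Newton descent & $k$ digits for \eqref{P} & at least $k$\\\hline
\cite{lny} & $k$ digits for a linear system & $O(\log(NU))$\\\hline
\cite{lny} & $k$ digits of symmetric eigenvalues & $O(k+\log(NU))$\\\hline\hline
Theorem \ref{main} & $k$ digits for \eqref{P} & $O(\log^2(L+k))$
\end{tabular}
\end{footnotesize}
\caption{Memory of polynomial-time algorithms.}\label{compare}
\end{table}

The main step does not use convexity. Call a polynomial map \emph{explicit} if each coordinate is written as a sum of products of rational affine forms.

\begin{theorem}\label{fixed}
Let $\Psi:\mathbb C^N\to\mathbb C^N$ be explicit, of binary size $L$, and suppose that $\|\Psi(u)\|_\infty\le1/8$ whenever $\|u\|_\infty\le1$. Then $\Psi$ has exactly one fixed point with $\|u\|_\infty\le 1$. A deterministic algorithm outputs $k$ digits of each of its coordinates, in time polynomial in $L$ and $k$, with $O(N\log^2(L+k))$ bits of memory.
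\end{theorem}

Theorem \ref{fixed} has two further uses, both proved in the appendix.
\begin{itemize}
\item Logistic regression and unconstrained geometric programs with a finite infimum can be solved to $k$ digits in value, in polynomial time, with memory polynomial in $L$ and $\log k$ (Theorem \ref{expo}). The infimum need not be attained.
\item For a semidefinite program whose solution and inverse optimality Jacobian have norms at most a given $\kappa$, memory polynomial in $L$, $\log\kappa$ and $\log k$ suffices (Corollary \ref{sdp}).
\end{itemize}

Several ingredients are borrowed. Updating an approximate inverse together with the Newton iterate is Ulm's method \cite{ulm}. Splitting an argument into pieces of doubling precision goes back to Brent \cite{brent}. Saving space by extracting coefficients from evaluations appears in \cite{ln,kane}, and \cite{jerabek} finds roots through series inversion. The basis used for rounding is a barycentric spanner \cite{ak}. What is new is a multivariate iteration whose total degree stays polynomial, and the reduction of \eqref{P} to it with no assumption on conditioning.

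\section{The algorithm}

\subsection{Well-known theorems}

Put $n=L+k$. The symbol $\poly$ denotes a fixed polynomial in $n$, and $\poly(L)$ a fixed polynomial in $L$ alone. Matrices are written in full, so all dimensions are at most $L$. A rational is a pair of integers, not necessarily coprime. Unmarked norms are Euclidean, and $\|h\|_H^2=h^THh$.

\subsubsection{Recomputation}\label{recomp}

Call an algorithm \emph{lean} if it takes time $\poly$ and memory $O(N\log^2n)$. A composition of a bounded number of lean algorithms is lean: an intermediate result is never stored, and each of its bits is recomputed when it is read. A loop with $\poly$ rounds and a lean body is lean, provided that only $O(N\log^2n)$ bits pass from one round to the next. Thus a lean algorithm may handle numbers of polynomial length, but may not carry them through a loop.

\subsubsection{Arithmetic}

The following can be computed in logarithmic space \cite{cdl,hab}: the sum and the product of a list of integers, division with remainder, and the binary expansion of an integer from its residues modulo a list of polynomially bounded primes. Hence sums, products, comparisons and roundings of rationals are lean.

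\subsubsection{Linear algebra}\label{linalg}

Rational determinants of order $O(N)$ are lean. Indeed, clear denominators and take a prime $p$ larger than the order. The traces of the powers of the matrix modulo $p$ are obtained by matrix-vector products, storing $O(N)$ residues. Newton's identities then give the determinant modulo $p$, and Chinese remaindering gives its value. By Cramer's rule and Gram determinants, linear systems and independence tests of this order are lean too.

Given a rational $H\succ0$ of order $N$, a lean algorithm finds a rational $V$ such that $V^THV$ is diagonal with entries in $[1,4)$. Column $j$ is the $j$-th unit vector minus its $H$-orthogonal projection on the span of the previous unit vectors, scaled by a power of two.

\subsubsection{Size bounds}

A solvable rational system of strict and weak linear inequalities has a solution of polynomial size \cite{schrijver}. If $B$ is rational of size $L$, $\beta$ is real and $\{x':Bx'\ge\beta\}$ is nonempty, then the distance from any $x$ to this set is at most $2^{\poly(L)}\|(\beta-Bx)_+\|$. This is Hoffman's bound \cite{hoffman,schrijver}. The nonzero eigenvalues of a rational positive semidefinite matrix of size $L$ are at least $2^{-\poly(L)}$.

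\subsection{Outline}

Table \ref{code} describes the algorithm when $Q\succ0$ and there is no constraint $Cx\ge d$.

\begin{table}[ht]
\texttt{def print-digits}$(f,k)$:
\begin{enumerate}
\item Approach the minimizer by proximal steps, keeping only a short label of the current point. Call the result $x_0$.
\item Rescale around $x_0$, so that $\nabla f=0$ becomes $u=\Psi(u)$.
\item For each small prime $p$, find the first coefficients of the power series $u(z)=z\Psi(u(z))$ modulo $p$:
\begin{enumerate}
\item evaluate the iteration \eqref{iter} at each $\zeta\in\F_p^*$;
\item extract the coefficients from these values.
\end{enumerate}
\item Recover the coefficients by Chinese remaindering, and add them up.
\end{enumerate}
\caption{Pseudo code. The results of steps 2, 3 and 4 are recomputed on demand.}\label{code}
\end{table}

The proof has four parts:
\begin{itemize}
\item the iteration converges quadratically and has polynomial degree;
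\item it can be evaluated in small memory, which proves Theorem \ref{fixed};
\item step 1 tolerates rounding to $O(N\log n)$ bits;
\item the pieces are combined, and the constraints are added.
\end{itemize}

\subsection{Convergence of the iteration}

Let $\Psi$ be as in Theorem \ref{fixed}. Its degree is at most $L$.

\subsubsection{The power series}\label{series}

By Cauchy's estimate, $\Psi$ is $\frac14$-Lipschitz for $\|\cdot\|_\infty$ on the polydisk $\|u\|_\infty\le\frac12$. So for $|z|\le2$, the map $z\Psi$ is a $\frac12$-contraction of this polydisk. Its iterates from $0$ are polynomials in $z$ and converge uniformly. Their limit $u(z)=\sum_{j\ge1}u_jz^j$ is holomorphic for $|z|<2$, is bounded by $\frac14$, and satisfies
\begin{equation}\label{formal}
u(z)=z\Psi(u(z)).
\end{equation}
Therefore $\|u_j\|_\infty\le2^{-j}/4$. Any fixed point of $\Psi$ in the unit polydisk has norm at most $\frac18$, so $u^*=u(1)=\sum_ju_j$ is the only one.

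Equation \eqref{formal} determines the $u_j$ recursively. Let $\Delta\le 2^L$ be the product of all the denominators in the description of $\Psi$. Then $\Delta\Psi$ has integer coefficients and $u(\Delta z)$ solves \eqref{formal} for $\Delta\Psi$. Hence $\Delta^ju_j$ is an integer vector, with entries bounded by $\Delta^j$.

\subsubsection{An iteration of low degree}

Fix a prime $p\nmid\Delta$ and reduce $\Psi$ and $u(z)$ modulo $p$. The aim is a polynomial in $z$ that agrees with $u(z)$ to order $k$, has degree $k^{O(1)}$, and can be evaluated at a point in small memory. Truncating in $z$ is not available, since it cannot be done at a single point. Plain Newton steps are not suitable either: each one may multiply the degree by the degree of $\Psi$, and by $N$ through the matrix inverse.

Define vectors $\delta_i$ and matrices $Y_i$ over $\F_p[z]$ as follows. Let $x_i=\sum_{j<i}\delta_j$. For $P=\Psi$, or for its Jacobian $P=\Psi'$, let
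\[
[P]_i=\sum_{e<2^{i+1}}\Big(\text{coefficient of }\tau^e\text{ in }P\Big(\sum_{j<i}\tau^{2^j}\delta_j\Big)\Big),
\]
where $\tau$ is a new indeterminate. This expands $P(x_i)$ and keeps the monomials of weight less than $2^{i+1}$, the piece $\delta_j$ having weight $2^j$. Starting from $Y_0=I$, set
\begin{equation}\label{iter}
\begin{aligned}
Y_i&=2Y_{i-1}-Y_{i-1}\big(I-z[\Psi']_i\big)Y_{i-1} &&(i\ge1),\\
\delta_i&=Y_i\big(z[\Psi]_i-x_i\big)&&(i\ge0).
\end{aligned}
\end{equation}

\begin{lemma}\label{degree}
For every $i\ge0$, one has $x_i\equiv u\pmod{z^{2^i}}$, and the degrees of $\delta_i$ and $Y_i$ are at most $2^i5^{i+1}$.
\end{lemma}

\paragraph{Proof.}
Let $\mathcal J=I-z\Psi'(u)$. We prove by induction that, modulo $z^{2^i}$,
\[
x_i\equiv u,\qquad Y_i\mathcal J\equiv I,\qquad \delta_i\equiv0 .
\]
The first two hold for $i=0$. Suppose that all three hold below $i$, and that the first holds at $i$.

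Since $z^{2^j}$ divides $\delta_j$ for $j<i$, the coefficient of $\tau^e$ is divisible by $z^e$. Thus $[P]_i\equiv P(x_i)\pmod{z^{2^{i+1}}}$. In particular $I-z[\Psi']_i\equiv\mathcal J\pmod{z^{2^i}}$, and for $i\ge1$,
\[
I-Y_i\mathcal J\equiv(I-Y_{i-1}\mathcal J)^2\equiv0\pmod{z^{2^i}} .
\]
Let $h=u-x_i$, which is divisible by $z^{2^i}$. Expanding $\Psi$ at $u$ and using \eqref{formal} gives $z\Psi(x_i)-x_i\equiv\mathcal Jh\pmod{z^{2^{i+1}}}$. Hence
\[
\delta_i\equiv Y_i\mathcal Jh\equiv h\pmod{z^{2^{i+1}}}.
\]
This proves the third congruence at $i$ and the first at $i+1$.

For the degrees, $Y_0=I$ and $\delta_0=z\Psi(0)$. Let $i\ge1$. By induction, $\deg\delta_j\le2^j5^i$ for all $j<i$. So the coefficient of $\tau^e$ has degree at most $e5^i$ in $z$, and $\deg(z[P]_i)\le2\cdot10^i$. Then \eqref{iter} gives
\[
\deg Y_i\le10^i+2\cdot10^i,\qquad \deg\delta_i\le3\cdot10^i+2\cdot10^i=2^i5^{i+1}.
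\]
\hfill$\square$

\subsection{Complexity}

\subsubsection{Proof of Theorem \ref{fixed}}

Let $\ell=\lceil\log_2(k+1)\rceil$, so that $10^\ell=O(k^4)$. Take a prime $p\le\poly$ with $p\nmid\Delta$ and $p>10^\ell L+1$. For a polynomial $g$ over $\F_p$ of degree less than $p-1$, and for $0\le e<p-1$,
\begin{equation}\label{extract}
\text{coefficient of }\tau^e\text{ in }g=-\sum_{\tau\in\F_p^*}\tau^{-e}g(\tau).
\end{equation}

Fix $\zeta\in\F_p^*$. Compute and store $\delta_0(\zeta),\dots,\delta_{\ell-1}(\zeta)$ in this order, using three routines.
\begin{itemize}
\item For $a,v\in\F_p^N$, the vectors $\Psi(a)$ and $\Psi'(a)v$ are computed in polynomial time with $O(N)$ residues, by reading the description of $\Psi$ and applying the product rule.
\item Once the $\delta_j(\zeta)$ with $j<i$ are stored, $[\Psi]_i(\zeta)$ and $[\Psi']_i(\zeta)v$ are sums of coefficients of polynomials in $\tau$ of degree at most $2^iL$. Formula \eqref{extract} gives them in polynomial time, with $O(N)$ more residues.
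\item The matrix $Y_i(\zeta)$ is never formed. To apply it to $v$, compute $w=Y_{i-1}(\zeta)v$ and return
\[
2w-Y_{i-1}(\zeta)\big(w-\zeta[\Psi']_i(\zeta)w\big).
\]
The recursion has depth $i$, makes $O(2^i)=O(k)$ calls, and holds $O(N)$ residues per level.
\end{itemize}
So $x_\ell(\zeta)$ is obtained in polynomial time with $O(N\ell\log p)=O(N\log^2n)$ bits. By Lemma \ref{degree}, $\deg x_\ell<p-1$. Applying \eqref{extract} to $x_\ell$ gives $u_j\bmod p$ for each $j<2^\ell$.

Do this for the first $2^\ell L+2$ primes above $10^\ell L+1$ that do not divide $\Delta$. They are polynomially bounded by Chebyshev's estimate, and their product exceeds $2\Delta^{j}$ for all $j<2^\ell$. Chinese remaindering gives the integers $\Delta^ju_j$. Finally, $\sum_{j<2^\ell}u_j$ is within $2^{-k-2}$ of $u^*$, and one division gives its digits. This is a bounded composition of lean algorithms. \hfill$\square$

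\subsubsection{Maps that are not polynomial}

Theorem \ref{fixed} will always be used in the following form.

\begin{lemma}\label{use}
Let $\hat\Psi$ be defined on the complex unit polydisk, with $\|\hat\Psi(u)-\hat\Psi(0)\|_\infty\le\frac1{32}$ there. Suppose that it has a fixed point $\hat u$ with $\|\hat u\|_\infty\le\frac1{32}$. Let $K\ge5$, and let $\Psi$ be an explicit map within $2^{-K}$ of $\hat\Psi$ on the polydisk. Then Theorem \ref{fixed} applies to $\Psi$, and its fixed point is within $2^{1-K}$ of $\hat u$ in $\|\cdot\|_\infty$.
\end{lemma}

\paragraph{Proof.}
One has $\|\hat\Psi(0)\|_\infty\le\frac1{16}$, so $\|\Psi\|_\infty\le\frac1{16}+\frac1{32}+\frac1{32}=\frac18$. The Lipschitz bound of Section \ref{series} gives $\|u^*-\hat u\|_\infty\le\frac14\|u^*-\hat u\|_\infty+2^{-K}$. \hfill$\square$

\subsection{Effect of rounding}

It remains to find a point from which Lemma \ref{use} applies. On an ill-conditioned instance, such a point may itself need polynomially many digits per coordinate. It will be represented by a label from which it can be recomputed.

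\subsubsection{Size of the minimizer}

\begin{lemma}\label{size}
If the minimum in \eqref{P} is attained, there are a minimizer $x^*$ and $y\ge\mathbf 0$ such that $\nabla f(x^*)=C^Ty$ and $y^T(Cx^*-d)=0$, and such that $\|x^*\|$, $\|y\|$, and the slacks $s_m^*=A_mx^*-b_m$ and their inverses are at most $2^{\poly(L)}$.
\end{lemma}

\paragraph{Proof.}
The constraints are linear, so any minimizer $x$ has a multiplier $y$. Write $s=Ax-b$, $\sigma=Cx-d$ and $v_m=1/s_m$. Then $(x,v,y)$ solves the linear system
\[
s>\mathbf 0,\quad\sigma\ge\mathbf 0,\quad v>\mathbf 0,\quad y\ge\mathbf 0,\quad Qx+c=A^Tv+C^Ty .
\]
Let $(\bar x,\bar v,\bar y)$ be a solution of polynomial size, with slacks $\bar s,\bar\sigma$, and let $h=x-\bar x$. Then $h^TQh=(s-\bar s)^T(v-\bar v)+(\sigma-\bar\sigma)^T(y-\bar y)$. Since $s^Tv=M$ and $\sigma^Ty=0$,
\[
h^TQh+s^T\bar v+v^T\bar s+\sigma^T\bar y+y^T\bar\sigma=M+\bar s^T\bar v+\bar\sigma^T\bar y\le2^{\poly(L)} .
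\]
All terms on the left are nonnegative, so $s$, $v$ and $Qx$ are bounded by $2^{\poly(L)}$. Now fix the values of $Ax$ and $Qx$, and the set of active constraints. The optimality conditions become a solvable linear system in $(x,y)$, with a rational matrix and a right-hand side bounded by $2^{\poly(L)}$. Hoffman's bound, applied at the origin, gives a solution of the required norm. \hfill$\square$

\subsubsection{Labels}

For $r,v\in\R^J$, write $\|v\|_{(r)}^2=\sum_jv_j^2/(1+|r_j|)^2$.

\begin{lemma}\label{label}
Let $r(x)=Bx-\beta$ be a rational affine map from $\R^N$ to $\R^J$, let $x$ be rational, both of polynomial size, and let $1/\poly\le\eta\le1$. A lean algorithm computes a label of $O(N\log n)$ bits. From the label and $(B,\beta)$, a lean algorithm computes $\tilde r$ with $\|\tilde r-r(x)\|_{(r(x))}\le\eta$.
\end{lemma}

\paragraph{Proof.}
Write $r=r(x)$ and consider the scaled rows $B_j/(1+|r_j|)$. Choose greedily a set $S$ of at most $N$ indices whose rows form a basis of their span. While some scaled row has a coefficient of absolute value more than $2$ in this basis, exchange it with the corresponding basis row. Each exchange multiplies the Gram determinant by more than $4$. That determinant lies between $2^{-\poly}$ and $2^{\poly}$, so the loop is lean. At the end,
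\[
B_j=\sum_{i\in S}\gamma_{ji}B_i,\qquad|\gamma_{ji}|(1+|r_i|)\le2(1+|r_j|).
\]
For $i\in S$, round $r_i$ to a floating-point number $\tilde r_i$ with error at most $(1+|r_i|)\eta/(2NJ)$. Its mantissa and its exponent have $O(\log n)$ bits. The label consists of $S$ and these numbers.

The $\gamma_{ji}$ depend only on $B$ and $S$. Define $\tilde r_j=\sum_{i\in S}\gamma_{ji}(\tilde r_i+\beta_i)-\beta_j$. Then $\tilde r_j-r_j=\sum_i\gamma_{ji}(\tilde r_i-r_i)$, which is at most $(1+|r_j|)\eta/J$ in absolute value. \hfill$\square$

\subsubsection{Descent on labels}

Let $\phi(s)=|s|-\ln(1+|s|)$. This convex function is twice continuously differentiable on $\R$, with
\[
0\le\phi(s)\le|s|,\qquad\phi'(s)=\frac{s}{1+|s|},\qquad\phi''(s)=\frac1{(1+|s|)^2}.
\]
Write $\Phi(r)=\sum_j\phi(r_j)$.

Let $\mathcal C_0$ be the class of rational quadratic functions with a positive definite Hessian. Let $\mathcal C_1$ be the class of functions $q(x)-\theta\sum_m\ln(A_mx-b_m)$ with rational data, $q\in\mathcal C_0$, $\theta>0$ and a nonempty domain. Both classes are closed under positive rational scaling and under adding a rational convex quadratic. Their members have unique minimizers.

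Call a class \emph{solved} if a lean algorithm, given a member $g$ and $k$, returns a rational $x$ with $g(x)\le\min g+2^{-k}$. The class $\mathcal C_0$ is solved by Section \ref{linalg}. The \emph{gap} of a point is its value minus the minimum.

\begin{lemma}\label{descent}
Let $\mathcal C$ be $\mathcal C_0$ or $\mathcal C_1$, and suppose that it is solved. Given $g\in\mathcal C$, a rational affine map $r$ and a rational $\varepsilon$ with $1/\poly\le\varepsilon\le1/8$, a lean algorithm returns a point of gap at most $\varepsilon$ for $F(x)=g(x)+\Phi(r(x))$.
\end{lemma}

\paragraph{Proof.}
\emph{One step.} Suppose first that a point $x$ of gap at most $G$ is available, where $1\le G\le\poly$ is a known integer. Put $\Lambda=8G+16$ and $\eta=\varepsilon/(18\Lambda)$. Let $\tilde r$ be given by Lemma \ref{label}, and define
\begin{align*}
\varrho(y)&=\|r(y)-\tilde r\|_{(\tilde r)},\\
\underline F(y)&=g(y)+\Phi(\tilde r)+\nabla\Phi(\tilde r)^T(r(y)-\tilde r),\\
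U(y)&=\underline F(y)+\tfrac\Lambda2\varrho(y)^2 .
\end{align*}
Up to an additive constant, $U$ belongs to $\mathcal C$. Let $x^+$ be the point returned by the solver for $U$ with accuracy $\eta^2$. It depends on $x$ only through the label.

By convexity, $\underline F\le F$. If $\varrho(y)\le\frac12$, then $\phi''$ is at most $4\phi''(\tilde r_j)$ between $\tilde r_j$ and $r_j(y)$, so
\begin{equation}\label{upper}
F(y)\le\underline F(y)+2\varrho(y)^2 .
\end{equation}
Also $\|\cdot\|_{(\tilde r)}\le2\|\cdot\|_{(r(x))}$. Hence $\varrho(x)\le2\eta$, and both $U(x)$ and $U(x^+)$ are at most $F(x)+(2\Lambda+1)\eta^2\le\min F+G+\frac12$.

Suppose that $\varrho(x^+)>\frac12$. Some $y$ between $x$ and $x^+$ has $\varrho(y)=\frac12$. By convexity, $U(y)\le\min F+G+\frac12$. By \eqref{upper}, $U(y)\ge\min F-\frac12+\Lambda/8$, a contradiction. So \eqref{upper} applies at $x^+$, and for every $y$,
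\begin{equation}\label{prox}
F(x^+)\le U(x^+)\le F(y)+\tfrac\Lambda2\varrho(y)^2+\eta^2 .
\end{equation}

Let $\gamma=\min(F(x)-\min F,\frac18)$. There is a point $y_1$ with
\[
\|r(y_1)-r(x)\|_{(r(x))}\le1,\qquad F(y_1)\le F(x)-\gamma .
\]
If the minimizer of $F$ satisfies the first inequality, take it. Otherwise take the point where this norm equals $1$ on the segment from $x$ to the minimizer. Parametrize $[x,y_1]$ by $[0,1]$. Along it, $F$ is nonincreasing and has second derivative at least $\frac14$, so it drops by at least $\frac18$.

Use \eqref{prox} with $y=x+\eta(y_1-x)$, for which $\varrho(y)\le4\eta$. This gives
\[
F(x^+)\le F(x)-\eta\gamma+9\Lambda\eta^2=F(x)-\eta(\gamma-\varepsilon/2).
\]
A gap larger than $\varepsilon$ thus decreases by at least $\eta\varepsilon/2$, and a gap at most $\varepsilon$ remains so. After $\lceil2G/(\eta\varepsilon)\rceil$ steps, the gap is at most $\varepsilon$.

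\emph{Reaching a polynomial gap.} Apply this procedure to $F_t(x)=tg(x)+\Phi(tr(x))$ for $t=t_0,2t_0,\dots,1$. Start from a point $x_{\rm init}$ with $g(x_{\rm init})\le\min g+1$. Let $t_0$ be the largest power of two with $t_0(1+\|r(x_{\rm init})\|_1)\le1$. Then $t_0\ge2^{-\poly}$, and $x_{\rm init}$ has gap at most $1$ for $F_{t_0}$.

Let $\bar x$ be the minimizer of $g$. By Lemma \ref{size}, $\|\bar x\|\le2^{\poly}$. A point of gap at most $G$ for some $F_t$ satisfies
\[
g(x)-g(\bar x)\le\|r(\bar x)\|_1+G/t_0 .
\]
As $g$ is strongly convex with modulus at least $2^{-\poly}$, such a point has norm at most $2^{\poly}$. Taking $G=1$, there is an integer $W\le\poly$ such that $\sum_j\ln(1+|r_j(x)|)\le W$ at every point of gap at most $1$ for any of the $F_t$. At all these points, and for all the values of $t$, the function $E=g+\|r\|_1$ satisfies $tE-W\le F_t\le tE$.

If $x$ has gap at most $1$ for $F_t$, and $y$ minimizes $F_{2t}$, then
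\[
F_{2t}(x)\le2F_t(x)+2W\le2F_t(y)+2W+2\le F_{2t}(y)+3W+2 .
\]
So $G=3W+2$ is valid in every phase.

\emph{Memory.} Between steps one keeps the exponent of $t$, a counter and one label. All iterates have norm at most $2^{\poly}$, so the exponents in the labels are bounded by one fixed polynomial. The lengths of $\tilde r$ and $x^+$ are then bounded by one fixed polynomial too, and do not grow from step to step. The loop is lean. \hfill$\square$

\subsection{Solution of the problem}

\subsubsection{Without constraints}

\begin{lemma}\label{solved}
The class $\mathcal C_1$ is solved.
\end{lemma}

\paragraph{Proof.}
After dividing by $\theta$ and increasing $k$, let $g=q-\sum_m\ln s_m$ with $s_m(x)=A_mx-b_m$. Let $x^*$ be its minimizer and $H^*=\nabla^2g(x^*)$. By Lemma \ref{size}, choose $T=2^{\poly}$ with $Ts_m(x^*)\ge2$ for all $m$. Put $r_m=Ts_m-1$ and
\[
F=\Big(q-\sum_mr_m\Big)+\Phi(r).
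\]
If $\|x-x^*\|_{H^*}\le\frac12$, then $\frac12\le s_m(x)/s_m(x^*)\le\frac32$. On this ellipsoid all the $r_m$ are nonnegative, so $F=g-M\ln T$, and $\frac49H^*\preceq\nabla^2g\preceq4H^*$. By convexity, $x^*$ minimizes $F$, and the gap of any $x$ for $F$ is at least $\frac29\min(\|x-x^*\|_{H^*}^2,\frac14)$.

Let $\alpha=1/(512N)$. Apply Lemma \ref{descent} to $F$, with the class $\mathcal C_0$ and $\varepsilon=(\alpha/192)^2$. It returns $x_0$ with $\|x_0-x^*\|_{H^*}\le3\sqrt\varepsilon$. With $H=\nabla^2g(x_0)$, this gives $\|x_0-x^*\|_H\le\alpha/32$.

Take $V$ from Section \ref{linalg}, so that $D=V^THV$ is diagonal with entries in $[1,4)$. Put $a_m=A_mV/s_m(x_0)$. Then $\sum_ma_m^Ta_m\preceq D$. Substitute $x=x_0+\alpha Vu$ and $\xi_m=\alpha a_mu$. Since $1/(1+\xi)=1-\xi+\xi^2/(1+\xi)$, the equation $V^T\nabla g(x)=0$ reads
\[
u=\hat\Psi(u):=\frac1\alpha D^{-1}\Big(-V^T\nabla g(x_0)+\sum_ma_m^T\frac{\xi_m^2}{1+\xi_m}\Big).
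\]
The point $x^*$ corresponds to a fixed point $\hat u$ with $\|\hat u\|_\infty\le\|\hat u\|_D\le\frac1{32}$.

On the complex unit polydisk, $\sum_m|\xi_m|^2\le4\alpha^2N$, and in particular $|\xi_m|\le\frac12$. The entries of $a_m$ are at most $2$ in absolute value. Therefore
\[
\|\hat\Psi(u)-\hat\Psi(0)\|_\infty\le\frac1\alpha\cdot2\cdot2\cdot4\alpha^2N=\frac1{32}.
\]
Replace $\xi^2/(1+\xi)$ by $\sum_{j=2}^K(-\xi)^j$. The result is an explicit map $\Psi$ within $2^{-K}$ of $\hat\Psi$, and a lean algorithm writes its description. Lemma \ref{use} gives $\hat u$ with error $O(2^{-K})$. The corresponding $x$ satisfies $\|x-x^*\|_{H^*}=O(2^{-K})$, so it lies in the domain and has gap $O(4^{-K})$. Take $K=k+O(1)$. \hfill$\square$

\subsubsection{Proof of Theorem \ref{main}}

Take $x^*$ and $y$ from Lemma \ref{size}, and a known $\Gamma=2^{\poly(L)}$ bounding their norms. Write $\sigma(x)=Cx-d$. Let $\varepsilon=2^{-k'}$, where $k'\le\poly$ is fixed below, and put
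\begin{align*}
g_0(x)&=f(x)+\varepsilon\|x\|^2-\Gamma\mathbf 1^T\sigma(x),\\
\Pi(x)&=g_0(x)+\Gamma\|\sigma(x)\|_1=f(x)+\varepsilon\|x\|^2+2\Gamma\sum_i(-\sigma_i(x))_+ .
\end{align*}
The function $g_0$ belongs to $\mathcal C_1$, which is now solved. For $T\ge1$, apply Lemma \ref{descent} a second time, to $Tg_0+\Phi(T\Gamma\sigma)$. It returns $x$ with
\[
Tg_0(x)+\Phi(T\Gamma\sigma(x))\le T\,\Pi(x^*)+1 .
\]
In particular $g_0(x)\le\Pi(x^*)+1$. Strong convexity of $g_0$ and Lemma \ref{size} then bound $\|x\|$ by $2^{\poly}$, independently of $T$. Moreover,
\[
\Pi(x)\le\Pi(x^*)+\frac1T\Big(1+\sum_i\ln(1+T\Gamma|\sigma_i(x)|)\Big).
\]
So some $T=2^{\poly}$ ensures $\Pi(x)\le f(x^*)+\varepsilon'$, where $\varepsilon'=(\Gamma^2+1)\varepsilon$.

Let $h=x-x^*$ and $\omega(a)=a-\ln(1+a)$. The optimality conditions give $\nabla f(x^*)^Th=y^T\sigma(x)$. Expanding $f$ at $x^*$,
\[
\tfrac12h^TQh+\sum_m\omega\Big(\frac{A_mh}{s_m^*}\Big)+\sum_i\big(y_i\sigma_i(x)+2\Gamma(-\sigma_i(x))_+\big)\le\varepsilon'.
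\]
The $i$-th term of the last sum is at least $y_i|\sigma_i(x)|$, and at least $\Gamma(-\sigma_i(x))_+$. Also $\omega(a)\ge\frac29\min(a^2,\frac14)$. For $\varepsilon'<\frac1{18}$, it follows that $Qh$, $Ah$, $y^T\sigma(x)$ and $(-\sigma(x))_+$ are bounded by $2^{\poly(L)}\sqrt{\varepsilon'}$. So is
\[
c^Th=y^T\sigma(x)-x^{*T}Qh+\sum_mA_mh/s_m^* .
\]
Every solution $x'$ of
\[
Qx'=Qx^*,\quad Ax'=Ax^*,\quad c^Tx'=c^Tx^*,\quad Cx'\ge d
\]
is a minimizer. By Hoffman's bound, $x$ is within $2^{\poly(L)}\sqrt{\varepsilon'}$ of one of them. Take $k'=2k+\poly(L)$ and print enough digits of $x$.

The calls are nested to a bounded depth: Lemma \ref{descent} calls Lemma \ref{solved}, which calls Lemma \ref{descent} for quadratics and Theorem \ref{fixed}. The whole algorithm is therefore lean. \hfill$\square$

\subsection{Limits}

The running time is a polynomial of large degree, and no practical gain is claimed. Integer weights on the logarithms are covered when written in unary, by repeating rows. Arbitrary weights written in binary are not covered, nor are degenerate semidefinite programs.

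Problem \eqref{P} contains linear systems. As observed in \cite{lny}, solving those in polynomial time and memory $O(N^{0.99})$ would give the same bounds for directed connectivity. The memory lower bounds for separation oracles \cite{blanchard} do not apply here, because the input can be read again.

\section{APPENDIX}

This appendix applies Theorem \ref{fixed} beyond logarithms. The memory is now polynomial in $L$, and remains polylogarithmic in $k$.

\subsection{Problem}

Let $\nu\ge0$, $w_m>0$, $c$ and $A$ be rational, let each $\varphi_m(s)$ be $e^s$ or $\ln(1+e^s)$, and put
\[
f(x)=\tfrac\nu2\|x\|^2+c^Tx+\sum_{m=1}^Mw_m\varphi_m(A_mx).
\]
This covers logistic and Poisson regression, with or without a ridge term, as well as unconstrained geometric programs and matrix scaling.

\begin{theorem}\label{expo}
If $f$ is bounded below, a deterministic algorithm outputs $x$ with $f(x)\le\inf f+2^{-k}$, in time polynomial in $L$ and $k$, with memory polynomial in $L$ and $\log k$.
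\end{theorem}

Call an algorithm \emph{admissible} if it meets these two bounds. The rules of Section \ref{recomp} hold for admissible algorithms. Call a number \emph{moderate} if it is at most $2^{\poly(L,\log k)}$.

\subsection{Background results}

\subsubsection{Stability of the Hessian}

For both functions $\varphi$, the derivative of $\ln\varphi''$ is $1$ or $-\tanh(s/2)$. Its modulus is at most $1$ when $|\mathrm{Im}\,s|\le1$. So for real $s$,
\begin{equation}\label{stable}
\varphi''(s+\zeta)=e^{\vartheta}\varphi''(s)\quad\text{with }|\vartheta|\le|\zeta|,
\end{equation}
whenever $\zeta$ is real, or complex with $|\zeta|\le1$. The real case is the basis of \cite{bach}.

\subsubsection{Weighted least squares}

For a matrix of rank $N$ and any positive weights, the weighted least squares solution is a convex combination of the solutions of the nonsingular $N\times N$ subsystems \cite{bt}. Apply this to $A$ stacked on $I$. There is $\chi=2^{\poly(L)}$ such that
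\begin{equation}\label{chi}
\|(A^TDA+\lambda I)^{-1}A^TDv\|_\infty\le\chi\|v\|_\infty
\end{equation}
for every $v$, every $\lambda>0$ and every positive diagonal $D$.

\subsubsection{Ellipsoid method}

Let a convex body contain a given ball, lie in another given ball, and have a weak membership oracle. One can find a point within $\delta$ of the body at which a given linear function is within $\delta$ of its minimum on the body. The number of steps and oracle calls is polynomial in the dimension and in the binary sizes of the balls, the function and $\delta$ \cite[Section 4.3]{gls}.

\subsubsection{Evaluation}

By their power series, $e^s$ for $|s|\le\poly$ and $\ln(1+y)$ for $0\le y\le1$ can be computed to polynomially many digits in logarithmic space. For $s$ below $-\poly$, the number $e^s$ vanishes to that accuracy. So $\varphi_m$ and $\varphi_m'$ can be evaluated in logarithmic space, except for $e^s$ with $s$ above a polynomial threshold. The same holds for polynomially many Taylor coefficients, by finite differences.

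\subsection{Proof of Theorem \ref{expo}}

Let $f_\lambda=f+\frac\lambda2\|x\|^2$, with minimizer $x(\lambda)$. The algorithm follows $x(\lambda)$ for $\lambda=1,\frac12,\frac14,\dots$, and keeps only a short approximation of it.

\subsubsection{The path stays moderate}

We first show that for $0<\varepsilon\le1$ there is $x_\varepsilon$ with
\[
f(x_\varepsilon)\le\inf f+\varepsilon,\qquad\|x_\varepsilon\|\le2^{\poly(L)}(1+\ln(1/\varepsilon)).
\]
Bounds of this kind appear in \cite{sv}. If $\nu>0$, take the minimizer, whose norm is at most $\|\nabla f(0)\|/\nu$.

Suppose that $\nu=0$. Let $I_m$ be the closure of the range of $w_m\varphi_m'$, that is $[0,\infty)$ or $[0,w_m]$. As $f$ is bounded below, its gradient takes arbitrarily small values. Since $c+A^T\prod_mI_m$ is closed, some $y\in\prod_mI_m$ satisfies $c+A^Ty=0$. Choose such a $y$, of polynomial size, with as few coordinates as possible at endpoints. Then
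\[
f(x)=\sum_m\big(w_m\varphi_m(s_m)-y_ms_m\big),\qquad s_m=A_mx .
\]
Let $Z_0$ and $Z_1$ be the indices at left and right endpoints, and let $Z$ be the others. A term in $Z_0$ lies in $(0,w_me^{s_m}]$, and a term in $Z_1$ lies in $(0,w_me^{-s_m}]$. A term in $Z$ is at least $2^{-\poly(L)}|s_m|-2^{\poly(L)}$. So the sum over $Z$ has a minimizer $\bar x$ of norm at most $2^{\poly(L)}$.

By Motzkin's transposition theorem and the choice of $y$, there is $x^\circ$ of polynomial size with $A_mx^\circ=0$ on $Z$, $A_mx^\circ\le-1$ on $Z_0$, and $A_mx^\circ\ge1$ on $Z_1$. Take $x_\varepsilon=\bar x+tx^\circ$ with $t=\|A\bar x\|_\infty+\ln(1+\sum_mw_m/\varepsilon)$.

Now use $\varepsilon=\lambda$. From $f_\lambda(x(\lambda))\le f_\lambda(x_\lambda)$,
\[
\|x(\lambda)\|^2\le2+\|x_\lambda\|^2,\qquad f(x(\lambda))-\inf f\le\lambda\big(1+\tfrac12\|x_\lambda\|^2\big).
\]
So it suffices to halve $\lambda$ a total of $2k+\poly(L)$ times. Throughout, $\|x(\lambda)\|\le R$ for a known moderate $R$. Each term $w_m\varphi_m(A_mx(\lambda))$ is at most $f(0)+\|c\|R$. Hence the gradient and the Hessian of $f$ are moderate near $x(\lambda)$.

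\subsubsection{From a seed to many digits}

Let $\|A\|_\infty$ be the largest absolute row sum. Fix $\alpha=2^{-\poly(L)}$ with $\alpha\|A\|_\infty\le\frac12$ and $\chi\alpha\|A\|_\infty^2\le\frac1{32}$. A \emph{seed} for $\lambda$ is a point $x_0$ of binary size $\poly(L,\log k)$ with $\|x_0-x(\lambda)\|_\infty\le\alpha/32$.

Given a seed, put $H=\nabla^2f_\lambda(x_0)=A^TDA+(\nu+\lambda)I$ and
\[
\hat\Psi(u)=u-\alpha^{-1}H^{-1}\nabla f_\lambda(x_0+\alpha u).
\]
The point $x(\lambda)$ gives a fixed point of norm at most $\frac1{32}$. On the complex unit polydisk, \eqref{stable} gives
\[
\nabla f_\lambda(x_0+\alpha u)=\nabla f_\lambda(x_0)+\alpha Hu+A^TDv,\qquad|v_m|\le|\alpha A_mu|^2 .
\]
By \eqref{chi}, $\|\hat\Psi(u)-\hat\Psi(0)\|_\infty\le\frac1{32}$, however ill-conditioned $H$ may be.

Replace each $\varphi_m'$ by a Taylor polynomial at $A_mx_0$, and round its coefficients and the entries of $H$. The Taylor series converge geometrically, and $\|H^{-1}\|\le1/\lambda\le2^{\poly}$. So polynomially many terms and digits give an explicit map within $2^{-K}$ of $\hat\Psi$, for any prescribed $K\le\poly$. By Lemma \ref{use}, an admissible algorithm computes polynomially many digits of $x(\lambda)$ from a seed.

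\subsubsection{The next seed}

To find a seed for $\lambda=1$, put $\bar x=0$. For $\lambda<1$, let $\bar x$ be a sufficiently accurate approximation of $x(2\lambda)$, computed from the previous seed. Since $\nabla f_\lambda(x(2\lambda))=-\lambda x(2\lambda)$, in both cases $\|\nabla f_\lambda(\bar x)\|\le\lambda R_1$ with $R_1$ moderate.

Let $H=\nabla^2f_\lambda(\bar x)\succeq\lambda I$. Applying Section \ref{linalg} to an approximation of $H/\lambda$ gives a rational $V$ with $\frac\lambda2I\preceq V^THV\preceq5\lambda I$. In particular $\|V\|\le3$. Define
\[
\psi(\xi)=\big(f_\lambda(\bar x+V\xi)-f_\lambda(\bar x)\big)/\lambda .
\]
Write $h=V\xi$ and $a=\|Ah\|_\infty$. Strong convexity, \eqref{stable} and the inequality $\int_0^1(1-t)e^{-ta}\,dt\ge1/(2+a)$ give
\[
-R_1\|h\|+\max\Big(\frac{\|h\|^2}2,\frac{\|\xi\|^2}{2(2+a)}\Big)\le\psi(\xi)\le R_1\|h\|+\tfrac52e^a\|\xi\|^2 .
\]
If $\psi(\xi)\le1$, the lower bound shows first that $\|h\|$ and $a$ are moderate, and then that $\|\xi\|$ is. So the convex body $\{(\xi,t):\psi(\xi)\le t\le1\}$ lies in a ball of moderate radius. By the upper bound, it contains a ball around $(0,\frac34)$ whose inverse radius is moderate.

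Weak membership is tested by evaluating $\min(\psi,2)$, which is admissible. The points $\bar x$ and the matrix $V$ are recomputed for each test. An exponential term too large to evaluate already implies $\psi>2$.

Minimize $t$ over this body by the ellipsoid method, with $\delta=2^{-\poly(L)}$. Apart from the oracle, this takes $\poly(L,\log k)$ steps, and hence that much memory. The returned $\xi$ is within $\delta$ of a point where $\psi\le\min\psi+2\delta$. By strong convexity,
\[
\|\bar x+V\xi-x(\lambda)\|\le2\sqrt\delta+3\delta .
\]
Rounding $\bar x+V\xi$ gives a seed for $\lambda$.

Only a seed and the exponent of $\lambda$ pass from one round to the next. At the end, print enough digits of the last $x(\lambda)$. \hfill$\square$

\subsection{Semidefinite programs}

Consider $\min\{\langle C,X\rangle:\mathcal A(X)=b,\ X\succeq0\}$, with rational data of size $L$. For $Z=(X,y,S)$, regarded as a vector of $N$ independent entries, put
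\[
G(Z)=\big(\mathcal A(X)-b,\ \mathcal A^*(y)+S-C,\ XS+SX\big).
\]
At an optimal triple, $G'$ is invertible under strict complementarity and primal and dual nondegeneracy \cite{aho}.

\begin{corollary}\label{sdp}
Suppose that $G(Z^*)=0$ with $X^*,S^*\succeq0$, and that a given integer $\kappa$ bounds $\|Z^*\|$ and $\|G'(Z^*)^{-1}\|$. Then $k$ digits of $Z^*$ can be computed in time polynomial in $L$, $\log\kappa$ and $k$, with memory polynomial in $L$, $\log\kappa$ and $\log k$.
\end{corollary}

\paragraph{Proof.}
The quadratic part of $G$ has norm at most $c_0\|Z\|^2$, for an absolute constant $c_0$. Put $\alpha=1/(c_1\kappa N)$, with $c_1$ a large enough absolute constant. On the sphere of radius $\alpha/32$ around $Z^*$, one has $\|G\|\ge\alpha/(64\kappa)$.

Let $E(Z)$ be the maximum of $\|\mathcal A(X)-b\|$, $\|\mathcal A^*(y)+S-C\|$, $|\langle C,X\rangle-b^Ty|$, $-\lambda_{\min}(X)$ and $-\lambda_{\min}(S)$. This convex function vanishes at $Z^*$. Positive semidefinite matrices satisfy $\|XS\|_F^2\le\|X\|\,\|S\|\,\langle X,S\rangle$. Applying this to $X+\varepsilon I$ and $S+\varepsilon I$ shows that $E(Z)\le\varepsilon\le 1$ and $\|Z\|\le2\kappa$ imply $\|G(Z)\|\le(2N\kappa)^{O(1)}\sqrt\varepsilon$.

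So for some $\varepsilon=(2N\kappa)^{-O(1)}$, the convex set $\{E\le\varepsilon\}$ misses the sphere, and therefore lies inside it. The ellipsoid method finds a rational point $Z_0$ of this set in time $\poly(L,\log\kappa)$. Then $\|G'(Z_0)^{-1}\|\le2\kappa$, and the explicit quadratic map
\[
\Psi(u)=u-\alpha^{-1}G'(Z_0)^{-1}G(Z_0+\alpha u)
\]
differs from $\Psi(0)$ by at most $2\kappa c_0\alpha N\le\frac1{32}$ on the polydisk. It fixes $(Z^*-Z_0)/\alpha$, so Lemma \ref{use} applies. \hfill$\square$

\end{document}
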